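# Minimax Rates for Gaussian Cointegrating Regression Functions with Endogeneity and Semi-Long Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies how accurately a cointegrating regression function can be estimated at a point from $N$ observations when the regressor is endogenous and has semi-long memory. We assume Gaussian shocks and ARTFIMA$(0,d,\lambda,0)$ increments with $\lambda=N^{-a}$, $0<a<\min\{1,1/(2d)\}$. The errors have short memory, all filters are known, and the regression function lies in a Hölder ball of order $\gamma$ on the whole line.

With $n=\sqrt N\lambda^d$, the kernel theory of Mosaferi and Kaiser (2021) leads to the rate $n^{-\gamma/(2\gamma+1)}$. For $\gamma\le1$ we find the exact minimax rate. The kernel rate is optimal if and only if the spectral density of the errors, given the regressor shocks, has an integrable reciprocal. Even with i.i.d. errors, endogeneity can produce every exponent between $\gamma/(2\gamma+1)$ and $\gamma$.

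For arbitrary $\gamma$, we treat exponentially decaying error filters whose exogenous part has zeros on the unit circle, all simple and none at frequency zero. If $d\le1$ or $a\ge1/(2d+2)$, the squared minimax rate is
$$n^{-2\gamma/(\gamma+1)}+\min\big\{n^{-(3\gamma+2)/(2\gamma+2)},\ (N\lambda\log N)^{-1/2}\big\},$$
up to a logarithmic factor in the middle term. The last term can determine the rate only when $d>1/2$, a range that tempering makes available.

## 1 Introduction

Kernel smoothing can recover a nonlinear relation between nonstationary time series without instruments, even when the regressor is endogenous. Consider
$$y_k=f(x_k)+u_k,\qquad k=1,\dots,N,\tag{1}$$
where $x_k$ is integrated, $u_k$ is stationary and correlated with $x_k$, and $f$ is unknown. Wang and Phillips (2009, 2016) proved mixed normality of the Nadaraya–Watson estimator for short and long memory regressor shocks.

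Mosaferi and Kaiser (2021) considered shocks with memory parameter $d>0$ and tempering parameter $\lambda$. A unit interval then receives about $n=\sqrt N\lambda^d$ observations. For Hölder order $\gamma\le1$, their Theorem 4.1 gives an error of order $(nh)^{-1/2}$ when the bandwidth satisfies $nh\to\infty$ and $nh^{1+2\gamma}\to0$. The limit of this range is the rate $n^{-\gamma/(2\gamma+1)}$. We ask how far any estimator can improve on it.

The closest earlier work uses serial correlation to reduce the variance of a kernel estimator by a constant factor. Xiao et al. (2003) and Linton and Mammen (2008) do this for stationary regressors, and Linton and Wang (2016) for integrated ones. Faster rates are known for antipersistent errors on a regular time grid (see Caron et al., 2021), where neighbours in the design are also neighbours in time. They are also known for a linear coefficient under multicointegration (Kheifets and Phillips, 2023). We know of no published minimax theory for (1) that allows the errors, or their exogenous part, to have spectral zeros.

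### 1.1 Our contributions

All results concern the Gaussian model of Section 2, with known filters and a globally smooth $f$.

First, for $\gamma\le1$, we show that the minimax rate solves one scalar equation. This gives a necessary and sufficient condition for optimality of the kernel rate.

Second, for simple spectral zeros away from frequency zero, we find a further obstruction when $\gamma>2$. It is caused by the persistence of the regressor and leads to three regimes. The lower bound holds for all admissible $(d,a)$. It is matched when $d\le1$ or $a\ge1/(2d+2)$, up to a logarithmic factor in one regime.

Third, we show that these effects occur with i.i.d. standard normal errors, through endogeneity alone.

### 1.2 Organization of the paper

Section 2 specifies the model, and Section 3 introduces the equation for the rate. Sections 4 and 5 state the two theorems. Section 6 gives examples, and Section 7 lists open questions. The proofs are in the Appendix.

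The letters $c,C$ denote positive constants that do not depend on $N$ or $f$, and $\asymp$ means equality up to such constants. We write $\preceq$ for the positive semidefinite order and $\|\cdot\|$ for the Euclidean, $L^2$ or operator norm. A quantity is *negligible* if it is $O(N^{-C})$ for every $C$.

## 2 The regressor and error processes

Let $\zeta(k)$ and $e(k)$, $k\in\mathbb Z$, be independent standard normal variables. The regressor is
$$x_k=\sum_{s=1}^kX(s),\qquad X(s)=\sum_{j\ge0}e^{-\lambda j}b_d(j)\zeta(s-j),\qquad b_d(j)=\frac{\Gamma(j+d)}{\Gamma(d)\,j!}.$$
Thus $X$ is an ARTFIMA$(0,d,\lambda,0)$ process; see Sabzikar and Surgailis (2018).

**Assumption 2.1.** $d>0$ and $\lambda=N^{-a}$ with $0<a<\min\{1,1/(2d)\}$.

For polynomial tempering, this says exactly that $\lambda\to0$, $N\lambda\to\infty$ and $n=\sqrt N\lambda^d\to\infty$.

**Assumption 2.2.** For fixed real coefficients with $\sum_jj^{1/2}(|\alpha_j|+|\beta_j|)<\infty$,
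$$u_k=\sum_{j\ge0}\alpha_j\zeta(k-j)+v_k,\qquad v_k=\sum_{j\ge0}\beta_je(k-j).$$

This is the Gaussian form of the errors in Mosaferi and Kaiser (2021), with their weight $j^{1/4}$ strengthened to $j^{1/2}$. We call $v_k$ the exogenous part of the error.

## 3 Initial results

Let $\beta(z)=\sum_j\beta_jz^j$ and $g(\omega)=|\beta(e^{i\omega})|^2$. Then $g/(2\pi)$ is the spectral density of the errors given the regressor shocks. Put
$$\Phi(t)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{t^2}{t^2+g(\omega)}\,d\omega .$$
This function is continuous, positive and nondecreasing. Hence, for each $\gamma>0$, there is a unique $\varepsilon=\varepsilon_N>0$ with
$$n\,\varepsilon^{1/\gamma}\,\Phi(\varepsilon)=1.\tag{2}$$
From now on $h=\varepsilon^{1/\gamma}$. Since $g$ is bounded and $\Phi\le1$,
$$n^{-1}\le h\le Cn^{-1/(2\gamma+1)}.\tag{3}$$

Equation (2) can be read as a count. Accuracy $\varepsilon$ requires $1/h$ parameters per unit length. The data supply $n$ linear measurements per unit length, of which an effective fraction $\Phi(\varepsilon)$ has noise below $\varepsilon$. Fixed point equations of a similar form occur for random linear systems (Tse and Hanly, 1999).

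Let $\mathcal H_\gamma$ be the unit Hölder ball on $\mathbb R$. With $r=\lceil\gamma\rceil-1$, its members have derivatives of orders $0,\dots,r$ bounded by one, and $|f^{(r)}(t)-f^{(r)}(t')|\le|t-t'|^{\gamma-r}$. Fix $x\in\mathbb R$ and set
$$\mathcal R_N(t)=\inf_{\hat f}\sup_{f\in\mathcal H_\gamma}P_f\big(|\hat f-f(x)|\ge t\big).$$
The estimator may be randomized and may use $d,\lambda,\gamma,(\alpha_j)$ and $(\beta_j)$.

A sequence $\rho_N$ is a *lower rate* if $\liminf_N\mathcal R_N(c\rho_N)>0$ for some $c>0$. It is *attainable* if $\limsup_N\mathcal R_N(C\rho_N)\to0$ as $C\to\infty$. A sequence with both properties is the *minimax rate*.

## 4 Estimation of Hölder regression functions

**Theorem 4.1.** Let Assumptions 2.1–2.2 hold.

1. For every $\gamma>0$, $\varepsilon_N$ is a lower rate.
2. For $\gamma\le1$, $\varepsilon_N$ is the minimax rate.
3. For $\gamma\le1$, the minimax rate is $n^{-\gamma/(2\gamma+1)}$ if $\int_{-\pi}^\pi d\omega/g(\omega)<\infty$, and it is of smaller order otherwise.

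**Remark 4.1.** By Kolmogorov's interpolation formula, the integral in part 3 is infinite exactly when $v_k$ can be recovered from the other $v_j$. Those errors are not observed, because they involve $f$ at other points. The improvement therefore uses smoothness of $f$ far from $x$, which the kernel theory does not need.

**Remark 4.2.** The lower bounds in this article remain valid in any larger model, including one with unknown filters or non-Gaussian shocks.

## 5 Estimation of smoother regression functions

For smoother functions, (2) need not give the rate. We study this under the following condition.

**Assumption 5.1.** $|\alpha_j|+|\beta_j|\le Ce^{-cj}$. The function $\beta(z)$ has at least one zero on the unit circle, all such zeros are simple, and $\beta(1)\ne0$.

Overlapping sums $v_k=e(k)+\dots+e(k-r)$, $r\ge1$, are examples. Under Assumption 5.1, $\Phi(t)\asymp t$ as $t\to0$, so $\varepsilon_N\asymp n^{-\gamma/(\gamma+1)}$.

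**Theorem 5.1.** Let Assumptions 2.1–2.2 and 5.1 hold, and let $\gamma>0$. Define
$$\rho_N^2(b)=n^{-\frac{2\gamma}{\gamma+1}}+\min\Big\{n^{-\frac{3\gamma+2}{2\gamma+2}}(\log N)^{-b},\ (N\lambda\log N)^{-1/2}\Big\}.$$

1. $\rho_N(5\gamma/2)$ is a lower rate.
2. If $d\le1$ or $a\ge1/(2d+2)$, then $\rho_N(0)$ is attainable.

**Remark 5.1.** The first term determines the order when $\gamma\le2$. The second does so when $\gamma>2$ and $d\le1/2$. When $\gamma>2$ and $1/2<d\le1$, each of the three terms determines the order on an interval of values of $a$. In the interiors of the first and third regimes, the bounds agree up to constants.

**Remark 5.2.** The new terms have the following interpretation. A wide bump in $f$ produces a signal $f(x_k)$ that varies slowly in time, so it misses the frequency at which the noise vanishes. This gives the second term. For $d>1/2$, the regressor moves at a diverging speed of order $\lambda^{1/2-d}$, and fast passages carry wide features of $f$ to that frequency. The quantity $\sqrt{N\lambda}$ is the order of the number of passages through $x$. The factor $\sqrt{\log N}$ is gained from unusually fast ones.

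## 6 Examples

**Example 6.1.** Let
$$u_k=\tfrac12\{\zeta(k)-\zeta(k-1)\}+\tfrac12\{e(k)+e(k-1)\}.$$
These errors are i.i.d. standard normal, because $\sin^2(\omega/2)+\cos^2(\omega/2)=1$. They satisfy Assumption 5.1 and the error conditions of Mosaferi and Kaiser (2021). For Lipschitz functions, the minimax rate is $n^{-1/2}$, against the kernel rate $n^{-1/3}$. For $\gamma=5$ and $d=1$, Theorem 5.1 gives the following.

| Tempering exponent | Minimax rate |
|---|---|
| $0<a<5/22$ | $n^{-17/24}$, up to logarithms |
| $5/22<a<2/7$ | $(N\lambda\log N)^{-1/4}$ |
| $2/7<a<1/2$ | $n^{-5/6}$ |

**Example 6.2.** Let $\gamma\le1$ and $\beta(z)=c(1+z)^q$ with $q>1/2$. Then $\Phi(t)\asymp t^{1/q}$, and the minimax rate is $n^{-\gamma q/(\gamma+q)}$.

For small $c$, the function $\log(1-g)=\sum_jl_je^{ij\omega}$ belongs to the Banach algebra with norm $\sum_j(1+|j|)^{1/2}|l_j|$. Define $\sum_j\alpha_jz^j=\exp(l_0/2+\sum_{j>0}l_jz^j)$. This filter satisfies Assumption 2.2 and has squared modulus $1-g$, so the errors are again i.i.d. standard normal. Together with $u_k=e(k)$ and $u_k=\zeta(k)$, these examples give every exponent in $[\gamma/(2\gamma+1),\gamma]$.

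## 7 Discussion and future work

In the Gaussian model with known filters and $\gamma\le1$, equation (2) measures exactly how far the kernel rate can be improved. Theorem 5.1 shows that, for smoother functions, the number of visits $n$ no longer summarizes the regressor.

Three gaps remain. The second regime of Theorem 5.1 is determined only up to logarithms. Its upper bound excludes the region where $d>1$ and $a<1/(2d+2)$. Zeros at frequency zero and multiple zeros are settled only for $\gamma\le1$. Our estimators are built to prove attainability, and practical versions with estimated filters would be of interest.

## References

Caron, E., Dedecker, J. and Michel, B. (2021). Gaussian linear model selection in a dependent context. *Electron. J. Stat.* 15.

Darling, D. A. and Kac, M. (1957). On occupation times for Markoff processes. *Trans. Amer. Math. Soc.* 84.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

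Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory* 57.

Khatri, C. G. (1967). On certain inequalities for normal distributions and their applications to simultaneous confidence bounds. *Ann. Math. Statist.* 38.

Kheifets, I. L. and Phillips, P. C. B. (2023). Fully modified least squares cointegrating parameter estimation in multicointegrated systems. *J. Econometrics* 232.

Linton, O. and Mammen, E. (2008). Nonparametric transformation to white noise. *J. Econometrics* 142.

Linton, O. and Wang, Q. (2016). Nonparametric transformation regression with nonstationary data. *Econometric Theory* 32.

Montgomery, H. L. and Vaughan, R. C. (1974). Hilbert's inequality. *J. London Math. Soc.* 8.

Mosaferi, S. and Kaiser, M. S. (2021). Nonparametric cointegrating regression functions with endogeneity and semi-long memory. arXiv:2111.00972.

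Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.

Sabzikar, F. and Surgailis, D. (2018). Invariance principles for tempered fractionally integrated processes. *Stochastic Process. Appl.* 128.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Tse, D. N. C. and Hanly, S. V. (1999). Linear multiuser receivers: effective interference, effective bandwidth and user capacity. *IEEE Trans. Inform. Theory* 45.

Wang, Q. and Phillips, P. C. B. (2009). Structural nonparametric cointegrating regression. *Econometrica* 77.

Wang, Q. and Phillips, P. C. B. (2016). Nonparametric cointegrating regression with endogeneity and long memory. *Econometric Theory* 32.

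Xiao, Z., Linton, O., Carroll, R. J. and Mammen, E. (2003). More efficient local polynomial estimation in nonparametric regression with autocorrelated errors. *J. Amer. Statist. Assoc.* 98.

## Appendix A: Technical Details and Proofs

### A.1 Preliminaries and Lemmas

Assumptions 2.1–2.2 hold throughout, and $N$ is large. Put
$$\sigma=\lambda^{1/2-d},\qquad S_k=\sum_{j=1}^k\zeta(j),\qquad B_j=\sum_{i=0}^je^{-\lambda i}b_d(i)\asymp\min(j+1,1/\lambda)^d .$$
Note that $n\sigma=\sqrt{N\lambda}$ and $B_j\ge1$. The spectral density of $X$ satisfies $f_X(\omega)\asymp(\lambda+|\omega|)^{-2d}$ on $[-\pi,\pi]$. We abbreviate $\Phi(\varepsilon)=1/(nh)$ to $\Phi$.

Let $\Sigma$ be the covariance matrix of $v$ on the indices under consideration. The variational formula for an inverse quadratic form, Parseval's identity and the Cauchy–Schwarz inequality give
$$z^*(\Sigma+t^2I)^{-1}z\le\frac1{2\pi}\int_{-\pi}^\pi\frac{|\sum_kz_ke^{-ik\omega}|^2}{g(\omega)+t^2}\,d\omega.\tag{A.1}$$
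In particular, the diagonal entries of $t^2(\Sigma+t^2I)^{-1}$ are at most $\Phi(t)$.

We use five published results.

- **(F1)** The number of visits of a centred Gaussian random walk to $[-1,1]$ in $m$ steps, divided by $\sqrt m$, converges in law to a positive multiple of $|N(0,1)|$ (Darling and Kac, 1957).
- **(F2)** Under a centred Gaussian law, a symmetric slab and a symmetric convex set are nonnegatively correlated (Khatri, 1967; Šidák, 1967).
- **(F3)** Let $Y_i$ be independent positive semidefinite $m\times m$ matrices with $\|Y_i\|\le R$ and $\sum EY_i\succeq\mu I$. Then $\sum Y_i\succeq\mu I/2$ with probability at least $1-me^{-\mu/(8R)}$ (Tropp, 2012).
- **(F4)** Independent centred Euclidean vectors with $\|Y_k\|\le b_k$ satisfy $P(\|\sum Y_k\|\ge t)\le2\exp\{-t^2/(2\sum b_k^2)\}$ (Pinelis, 1994).
- **(F5)** If the real numbers $t_k$ are at least $H$ apart, then $\int_{-\Omega}^\Omega|\sum c_ke^{-i\xi t_k}|^2d\xi\le(2\Omega+2\pi/H)\sum|c_k|^2$ (Montgomery and Vaughan, 1974).

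**Lemma A.1.**

1. $|j-k|\le E(x_j-x_k)^2\le C\lambda^{-2d}|j-k|$ and $E(x_k-B_\infty S_k)^2\le C\lambda^{-2d-1}$.
2. Let $L\ge1/\lambda$ and $\sqrt L\lambda^d\ge\log N$. Given the shocks up to time $j$, the expected number of $x_{j+1},\dots,x_{j+L}$ in any interval of length $H$ is at most $CH\sqrt L\lambda^d$.
3. Partition the line into intervals of length $H$, and let $i(t)$ index the interval containing $t$. For any random $p_i\in[0,1]$,
$$E\,\frac1N\sum_{k=1}^Np_{i(x_k+x)}\le\Big\{\frac{C(1+nH)}N\,E\sum_ip_i\Big\}^{1/2}.$$

*Proof.* Given the shocks up to time $j$, the variable $x_{j+k}$ is normal with variance $\sum_{i<k}B_i^2$. This is at least $k$ and at least $ck\min(k,1/\lambda)^{2d}$. The reciprocal standard deviations for $k\le L$ therefore sum to at most $C(\log N+\lambda^{d-1/2}+\sqrt L\lambda^d)$. This proves part 2 and the lower bound in part 1.

The upper bound follows from $f_X\le C\lambda^{-2d}$. The variable $x_k-B_\infty S_k$ is the difference of two values of a moving average with coefficients $B_\infty-B_j\le C\lambda^{-d}e^{-\lambda j/2}$, which completes part 1.

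For part 3, let $m_i$ count the $k\le N$ with $i(x_k+x)=i$. Part 2 gives $E\sum m_i^2\le CN(1+nH)$. Apply the Cauchy–Schwarz inequality to $\sum m_ip_i$. ∎

**Lemma A.2.** Put $\tilde y_k=y_k-E(u_k\mid x_1,\dots,x_N)=f(x_k)+w_k$. The vector $w$ is independent of $(x_1,\dots,x_N)$, and $\operatorname{Cov}(w)\preceq CI$. Moreover, $w=v+r$ with $r$ independent of $v$, and $Er_k^2\le C/k$ for $k\ge2/\lambda$. Under Assumption 5.1, $Er_k^2$ is negligible for $k\ge\lambda^{-1}\log^2N$.

*Proof.* The claims about independence and covariance follow from Gaussian projection. We have $\zeta(k)=\sum_j\pi_je^{-\lambda j}X(k-j)$, where $\sum\pi_jz^j=(1-z)^d$ and $|\pi_j|\le Cj^{-d-1}$. Dropping the terms $j\ge k$ causes an error of variance at most $C\lambda^{-2d}k^{-2d-1}e^{-2\lambda k}$. Hence, for $k\ge2/\lambda$,
$$(Er_k^2)^{1/2}\le Ck^{-1/2}e^{-\lambda k/2}+\sum_{j>k/2}|\alpha_j|.\qquad∎$$

For an integer $L\ge1/\lambda$, put $t_b=3bL$. *Block $b$* is $\{t_b,\dots,t_b+L\}$, for $b\ge1$ with $t_{b+1}\le N$.

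**Lemma A.3.** Let $\kappa=2^{-d-2}$. By Gaussian randomization applied to the regressor, one can write
$$x_k=\bar x_k+\kappa Z_k,$$
where the $Z_k$ are i.i.d. standard normal and independent of $\bar x$. By a further Gaussian randomization applied to $\bar x$, one can write, on each block $b$,
$$\bar x_k=x_k^*+D_L\{G_b+V_b(k-t_b)/L\},\qquad D_L=c\sqrt L\lambda^{-d}.$$
Here the $G_b,V_b$ are i.i.d. standard normal and independent of $x^*$.

*Proof.* The covariance matrix of the regressor dominates $\mathbf B\mathbf B'$, where $\mathbf B=(B_{j-k})_{j\ge k}$. The inverse of $\mathbf B$ is lower triangular Toeplitz with symbol $(1-z)(1-e^{-\lambda}z)^d$. Its norm is at most $2^{d+1}$, so $\kappa^2I\preceq\mathbf B\mathbf B'/4$.

Let $\Upsilon$ be smooth, supported in $(-1/2,3/2)$ and equal to one on $[0,1]$. Consider the linear map taking $(G,V)$ to
$$p_k=D_L\sum_b\Upsilon\Big(\frac{k-t_b}L\Big)\Big\{G_b+V_b\frac{k-t_b}L\Big\}.$$
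With $m=\lceil d\rceil$ and $\nabla$ the difference operator, Parseval's identity and $L\lambda\ge1$ give
$$\|\mathbf B^{-1}p\|^2\le C\lambda^{2d}\big(\|\nabla p\|^2+\lambda^{-2m}\|\nabla^{m+1}p\|^2\big)\le C\lambda^{2d}D_L^2L^{-1}\|(G,V)\|^2 .$$
For small $c$ this implies $\operatorname{Cov}(p)\preceq\mathbf B\mathbf B'/4$. Both covariance matrices can therefore be subtracted from that of the regressor. Sampling the components from their conditional laws gives the decompositions. ∎

**Lemma A.4.** Let $1/\lambda\le L=o(N')$, $N'\le N$ and $\eta>0$. There are $c,M$ such that, with probability at least $1-\eta$, at least $c\sqrt{N'/L}$ blocks inside $[1,N']$ satisfy $|S_{t_b}|\le\sqrt L$ and
$$|x^*_{t_b}|\le MD_L,\qquad|\bar x_{t_b+k}-\bar x_{t_b}|\le MD_L(k/L)^{1/4}\quad(0\le k\le L).\tag{A.2}$$
If $d>1/2$ and $L=\lceil1/\lambda\rceil$, we may also require $|x_k^*-x_{k-1}^*|\le M\sigma$ within these blocks.

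*Proof.* Let $\mathcal C_b$ be the event that the conditions on increments hold and $|x^*_{t_b}-B_\infty S_{t_b}|\le MD_L/2$. It is symmetric and convex in jointly Gaussian variables. For large $M$, it implies (A.2) when $|S_{t_b}|\le\sqrt L$.

The covariance of $\bar x$ is dominated by that of the regressor. By Lemma A.1(1) and Kolmogorov's continuity criterion, $P(\mathcal C_b)\ge1-\eta'$ for any given $\eta'>0$ once $M$ is large. For the extra condition, apply the same criterion to the increments of $\bar x$, and note that $D_L/L\asymp\sigma$. The required bounds are
$$EX(k)^2\le C\sigma^2,\qquad E\{X(j)-X(k)\}^2\le C\sigma^2(\lambda|j-k|)^\theta,$$
and they follow from the form of $f_X$ for $0<\theta<\min(2,2d-1)$.

By (F1), at least $2\sqrt{\eta'N'/L}$ blocks have $|S_{t_b}|\le\sqrt L$, except with probability $C\sqrt{\eta'}+o(1)$. By (F2), the expected number of blocks with $|S_{t_b}|\le\sqrt L$ on which $\mathcal C_b$ fails is at most $C\eta'\sqrt{N'/L}$. Apply Markov's inequality and take $\eta'$ small. ∎

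The next lemma combines the van Trees inequality (Gill and Levit, 1995) with stationarity of the increments.

**Lemma A.5.** Suppose that $g\not\equiv0$, and extend the model to $2N$ observations with the same $\lambda$. Let $(\phi_i)$ be a random family of functions that is independent of the shocks and has a translation invariant law, up to relabelling. Suppose that $f_\theta=\sum\theta_i\phi_i$ belongs to $\mathcal H_\gamma$ and satisfies $|f_\theta|\le C\rho_N$ whenever all $|\theta_i|\le1$. With $\mathbf f_\vartheta=(f_\vartheta(x_k))_{k\le2N}$, define
$$\mathcal V(t)=\sup_{\vartheta}\frac{f_\vartheta(t)^2}{\|\vartheta\|^2+\mathbf f_\vartheta'\Sigma^{-1}\mathbf f_\vartheta},$$
where $\vartheta\neq0$ is finitely supported. If $N^{-1}\sum_{k=1}^NE\,\mathcal V(x_k+x)\ge c\rho_N^2$, then $\rho_N$ is a lower rate.

*Proof.* Give the $\theta_i$ independent priors with density $\cos^2(\pi\theta/2)$ on $[-1,1]$. Reveal all of $\zeta$ and the family $(\phi_i)$, so that the data become $f_\theta(x_k)+v_k$.

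The score of the joint density of $\theta$ and the $2N$ observations, in direction $\vartheta$, has second moment $\pi^2\|\vartheta\|^2+\mathbf f_\vartheta'\Sigma^{-1}\mathbf f_\vartheta$. By integration by parts, its covariance with $\hat f-f_\theta(t)$ is $f_\vartheta(t)$. The conditional Bayes quadratic risk at $t$ is thus at least $\mathcal V(t)/\pi^2$.

For $k\le N$, the observations $k+1,\dots,k+N$ and the function $f_\theta(x_k+\cdot)$ form a copy of the original Bayes problem. Its target is $f_\theta(x_k+x)$. Adding the other observations cannot increase the risk, so the original Bayes risk is at least $E\mathcal V(x_k+x)/\pi^2$. Averaging over $k$ bounds it below by $c\rho_N^2$. Estimators may be truncated at $\pm C\rho_N$, so this gives a lower bound in probability. ∎

### A.2 Proofs of Theorems

**Proof of Theorem 4.1.** Part 1 is Proposition A.1.

For part 2, take the kernel $K$, the scale $D\ge n$ and the estimators $\mathcal U,\mathcal W$ of Proposition A.4. For $1\le H\le D$, let $\psi=H^{-1}1_{[0,H)}$ and estimate $f(x)$ by
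$$\mathcal U\big(K_h(\cdot-x)-\psi\big)+\mathcal W(\psi).$$
The argument of $\mathcal U$ has squared norm $\|\cdot\|_+^2\le C(h^{-1}+H)$. On an event of probability at least $1-\eta$, the conditional mean squared error is therefore at most
$$C\{\varepsilon^2+\varepsilon^2hH+(nH)^{-1}\}.\tag{A.3}$$
Choose $H=1/h$. By (3) and $\gamma\le1$, we have $h/n\le h^2\le\varepsilon^2$. Chebyshev's inequality proves attainability.

For part 3, monotone convergence gives $\Phi(t)/t^2\to(2\pi)^{-1}\int1/g\in(0,\infty]$ as $t\to0$. Substitute this in (2). ∎

**Proof of Theorem 5.1.** Here $nh\varepsilon\asymp1$ and $\sqrt\varepsilon/n\asymp n^{-(3\gamma+2)/(2\gamma+2)}$. Part 1 follows from Proposition A.2 and $n\sigma=\sqrt{N\lambda}$.

The bound (A.3) also holds under Assumption 5.1. With $H=\varepsilon^{-1/2}$, it becomes $C(\varepsilon^2+\sqrt\varepsilon/n)$. This proves part 2 unless $\sqrt\varepsilon/n>(N\lambda\log N)^{-1/2}$.

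In that case $\lambda^{2d-1}<\varepsilon\log N$, which forces $d>1/2$. If $d\le1$, then $\lambda\le\lambda^{2d-1}<\varepsilon\log N$. If $a\ge1/(2d+2)$, then $\lambda\le1/n\le\varepsilon\log N$. Proposition A.5 applies in both cases. ∎

### A.3 Propositions and Their Proofs

Both lower bounds use narrow bumps. Fix an integer $p\geq1$ with $(h\log N)^p\le N^{-2}$, which is possible by (3). Let $\Lambda\ne0$ be smooth, supported in $[0,1]$ and orthogonal to polynomials of degree less than $p$. For a width $h_0\le h$ and an independent uniform variable $U$ on $[0,1]$, put
$$\tau=h_0^\gamma,\qquad\phi_i(t)=\tau\Lambda(t/h_0-i-U),\qquad\mathbf F=\big(\phi_i(x_k)/\tau\big)_{k\le2N,\ i\in\mathbb Z}.$$
Scale $\Lambda$ so that $|\Lambda|\le1/2$ and $\sum\theta_i\phi_i\in\frac12\mathcal H_\gamma$ whenever all $|\theta_i|\le1$. We call $h_0[i+U,i+U+1)$ *bin $i$*.

**Proposition A.1.** The sequence $\varepsilon$ is a lower rate.

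*Proof.* If $g\equiv0$, then $h=1/n$. By Lemma A.1(2), with probability at least $1/2$ no observation is within $c/n$ of $x$. On that event, zero cannot be distinguished from a bump at $x$ of height $c'n^{-\gamma}$.

Otherwise $g>0$ almost everywhere, because $\beta$ is a nonzero function in the Hardy space. Hence $\Phi\to0$. Take $h_0=c_0h$. For $t$ in bin $i$, the Woodbury identity gives
$$\mathcal V(t)=\phi_i(t)^2(1-p_i),\qquad p_i=\tau^2\mathbf F_i'(\Sigma+\tau^2\mathbf F\mathbf F')^{-1}\mathbf F_i\in[0,1],$$
where $\mathbf F_i$ is column $i$.

The $(j,k)$ entry of $E\mathbf F\mathbf F'$ is the mean of the autocorrelation of $\Lambda$ at $(x_j-x_k)/h_0$. This autocorrelation is even and has integral zero. A second order expansion of the normal density bounds the entry by $Ch_0^3|j-k|^{-3/2}$ for $j\ne k$. The diagonal entries are at most $1/4$, so $E\mathbf F\mathbf F'\preceq I$.

The map $M\mapsto\operatorname{tr}\{M(\Sigma+M)^{-1}\}=2N-\operatorname{tr}\{\Sigma(\Sigma+M)^{-1}\}$ is increasing and concave. Jensen's inequality and (A.1) give
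$$E\sum_ip_i\le\operatorname{tr}\{\tau^2(\Sigma+\tau^2I)^{-1}\}\le2N\Phi .$$
By Lemma A.1(3) and $nh\Phi=1$,
$$\frac1N\sum_{k=1}^NE\,\mathcal V(x_k+x)\ge\tau^2\big\{\|\Lambda\|^2-C(\Phi+c_0)^{1/2}\big\}.$$
Take $c_0$ small and apply Lemma A.5. ∎

**Proposition A.2.** Let Assumption 5.1 hold. Put $h_0=h/\log^5N$, $\tau=h_0^\gamma$ and
$$H=\max\{\tau^{-1/2},\,C_1\sigma\sqrt{\log N}\},$$
with $C_1$ large. Then $\max\{\varepsilon,(nH)^{-1/2}\}$ is a lower rate.

*Proof.* Write $\Theta=\Sigma+\tau^2I$ and $A=\tau^2\Theta^{-1}$. Note that $A_{kk}\le\Phi$, $nh_0\to\infty$ and $\tau^{-2}\le N$.

*Step 1: the narrow bumps act as white noise.* We show that, with probability tending to one,
$$\Sigma+\tau^2\mathbf F\mathbf F'\succeq c\,\Theta.\tag{A.4}$$

By Lemma A.1(2), after any visit to a bin the conditional probability of $Cnh_0$ further visits is at most $1/2$. Iterating shows that no bin has more than $nh_0\log^2N$ visits, except with negligible probability.

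Apply the first part of Lemma A.3 to the $2N$ observations. Condition on $\bar x$, on $U$ and on the bin of every $x_k$. We may assume the occupancy bound just proved, and that each such bin is within $\log N$ of $\bar x_k$. The positions within bins are now independent. Rescaled to $[0,1]$, their densities lie between $1/2$ and $2$ and have $p$th derivative $O(N^{-2})$. The one entry of row $k$ of $\mathbf F$ that can be nonzero thus has variance at least $c$ and mean $O(N^{-2})$.

The columns are independent, and $\sum E\mathbf F_i\mathbf F_i'\succeq cI$. By (F4), except with probability $N^{-3}$,
$$\|A^{1/2}\mathbf F_i\|^2\le C\Phi\,nh_0\log^3N=C/\log^2N .$$
Set a column to zero when this fails. The sum of the means changes by $o(1)$. Apply (F3) to the matrices $A^{1/2}\mathbf F_i\mathbf F_i'A^{1/2}$ and $N$ copies of $(I-A)/N$. This gives $I-A+A^{1/2}\mathbf F\mathbf F'A^{1/2}\succeq cI$, which is (A.4).

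*Step 2: long waves carry little information.* Let $z_\xi=(e^{i\xi x_k})_{k\le2N}$. We claim that
$$E\,z_\xi^*\Theta^{-1}z_\xi\le CN\qquad(|\xi|\le1/H).\tag{A.5}$$

Let $Y$ be symmetric and infinitely divisible, with no Gaussian part and with Lévy density $\xi^2f_X(\omega)/|1-e^{i\omega}|^2$ on $[-\pi,\pi]$. The spectral formula for $E(x_j-x_k)^2$ gives $Ee^{i\xi(x_j-x_k)}=Ee^{i(j-k)Y}$. By (A.1), the left side of (A.5) is at most $EQ(Y)$, where
$$Q(y)=\frac1{2\pi}\int_{-\pi}^\pi\frac{|\sum_{k\le2N}e^{ik(y-\omega)}|^2}{g(\omega)+\tau^2}\,d\omega .$$

Since $\int(g+\tau^2)^{-1}\le C/\tau$, we have $Q\le2N\tau^{-2}$ and $\int_{-\pi}^\pi Q\le CN/\tau$. Choose $\omega_1>0$ with $g\ge c$ on $[-2\omega_1,2\omega_1]$. For $|y|\le\omega_1$, we then have $Q(y)\le CN+C/\tau\le CN$.

Call a jump of $Y$ *large* if it exceeds a small constant $\omega_2$ in modulus. The Lévy density of large jumps is at most $C\xi^2\le C\tau$. The event that one occurs therefore contributes at most $C\tau\int Q\le CN$ to $EQ(Y)$.

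Let $Y_1$ be $Y$ with its large jumps removed, and put $t=2\omega_1^{-1}\log N$. Splitting the integral at $|\omega|=1/t$ gives
$$\log Ee^{tY_1}\le C\xi^2t^2\int_{-\omega_2}^{\omega_2}e^{t|\omega|}f_X(\omega)\,d\omega\le C\xi^2t^2\big(\sigma^2+\log N+t^{2d}e^{t\omega_2}\big).$$
The term with $\sigma^2$ is at most $\frac12\log N$ for large $C_1$. The others tend to zero for small $\omega_2$, because $\xi^2\le\tau$ is polynomially small. Thus $P(|Y_1|>\omega_1)\le1/N$, and (A.5) follows.

*Step 3: wide bumps.* Let $\rho=c_0(nH)^{-1/2}$. By Proposition A.1 we may assume $\rho\ge\varepsilon$, so that $\tau=o(\rho)$. Take a real Schwartz function $\Psi$ with $\Psi\ge1$ on $[0,1]$ and Fourier transform supported in $[-1,1]$. Add to the narrow bumps the functions $\rho\Psi(t/H-i-U')$, with $U'$ another independent uniform variable.

Let $\mathbf t_i$ be the vector of values of the $i$th wide bump at the $x_k$, and put $p_i=\min(1,\mathbf t_i'\Theta^{-1}\mathbf t_i)$. Averaging over $U'$, Plancherel's identity and (A.5) give $E\sum p_i\le CN\rho^2$. By Lemma A.1(3), the expected fraction of points $x_k+x$ whose interval of length $H$ has $p_i=1$ is at most $Cc_0$. Choose $c_0$ to make this at most $1/2$.

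If $p_i<1$ and (A.4) holds, then
$$\min_\vartheta\big\{\|\vartheta\|^2+(\mathbf t_i+\tau\mathbf F\vartheta)'\Sigma^{-1}(\mathbf t_i+\tau\mathbf F\vartheta)\big\}=\mathbf t_i'(\Sigma+\tau^2\mathbf F\mathbf F')^{-1}\mathbf t_i\le C .$$
The minimizing narrow bumps have height at most $C\tau$. Hence $\mathcal V\ge(\rho-C\tau)^2/(1+C)$ on the $i$th interval, and Lemma A.5 applies. ∎

For the upper bounds, assume either $\gamma\le1$ or Assumption 5.1. In both cases $\varepsilon\ge c/n$. Fix $\eta>0$, on which constants may now depend, and choose
$$0<8\delta<\min\Big\{a,\ 1-a,\ ad,\ \frac{1/2-ad}{2\gamma+1}\Big\}.$$
Then $h\le N^{-8\delta}$. Put $L=\lfloor N^{1-\delta}\rfloor$, $D=D_L$ and $R_j=D(2-1/j)$.

Let $\varphi$ be the $N(0,\kappa^2)$ density and $\bar f=f*\varphi$. Let $\mathcal G$ be generated by $\bar x$ and all randomizations applied to it. The vectors $Z$ and $w$ are independent of each other and of $\mathcal G$. We write $\bar E$ for expectation given $\mathcal G$.

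**Proposition A.3.** On a $\mathcal G$-measurable event of probability at least $1-\eta$, the following holds. For $1\le j\le\log_2N$ there are disjoint sets $\mathcal I_j\subset(L,N]$ and matrices $0\preceq A^{(j)}\preceq I$ indexed by $\mathcal I_j$, all $\mathcal G$-measurable, such that, with $A=A^{(j)}$:

1. $|\bar x_k|\le R_{j+1}-\log N$ for $k\in\mathcal I_j$.
2. $A_{kk}\le\Phi$ and $\bar E(Aw)_k^2\le\varepsilon^2A_{kk}$. Also $\{\sum_lA_{kl}\bar f(\bar x_l)\}^2\le\varepsilon^2A_{kk}$ whenever $|f|\le1$.
3. $W_i:=\sum_{k\in\mathcal I_j}A_{kk}1\{\bar x_k\in[i,i+1)\}\ge c/(hj^{10})$ for all integers $|i|\le R_j+2$.

*Proof.* *Choice of blocks.* Call a block *regular* if it satisfies (A.2) and contains at most $L^{3/2}\lambda^d\log^2N$ pairs with $|\bar x_k-\bar x_l|\le1$. Except with negligible probability, all such pairs have $|x_k-x_l|\le\log N$. By Lemma A.1(2) and Markov's inequality, the pair condition removes only $o_P(\sqrt{N/L})$ of the blocks with $|S_{t_b}|\le\sqrt L$. Lemma A.4 thus provides $cN^{\delta/2}$ regular blocks with probability at least $1-\eta/2$.

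Regularity depends only on $(x^*,V)$, and we condition on these variables. Assign at least $cN^{\delta/2}/j^2$ regular blocks to stage $j$, using each block at most once. Keep the first $\ell_j=\lfloor L(8Mj^2)^{-4}\rfloor$ indices of each. The corresponding values of $\bar x$ have diameter at most $D/(4j^2)$.

*Construction of the matrices.* On one shortened block, put $A_0=\varepsilon^2\{\operatorname{Cov}(w)+\varepsilon^2I\}^{-1}$. By (A.1), its diagonal is at most $\Phi$. For the unit vector $z=\ell_j^{-1/2}(e^{ik\omega})_k$,
$$(z^*\Sigma z)^{1/2}\le g(\omega)^{1/2}+\ell_j^{-1/2}\sum_i|\beta_i|\sqrt{2i}.$$
As $\ell_j\varepsilon^2\to\infty$, this gives $z^*\Sigma z\le2g(\omega)+\varepsilon^2$. For a positive definite matrix $\Theta$ we have $z^*\Theta^{-1}z\ge1/(z^*\Theta z)$. Integrating over $\omega$ yields
$$\operatorname{tr}A_0\ge\ell_j\Phi/2-\varepsilon^{-2}\sum_kEr_k^2\ge\ell_j\Phi/3 .$$
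For $\gamma\le1$, the last step uses $Er_k^2\le C/L$, $\Phi\varepsilon^2\ge n^{-2}$ and $L/n^2\to\infty$. Under Assumption 5.1 the sum is negligible.

Let $\mathcal P$ be the space of vectors $(P(\bar x_k-\bar x_{t_b}))_k$, where $P$ is piecewise polynomial of degree less than $\lceil2/\delta\rceil$ on the grid $N^{-\delta}\mathbb Z$. Its dimension is at most $CDN^\delta=o(\ell_j\Phi)$. Each derivative of $\bar f$ is bounded by a constant, so $(\bar f(\bar x_k))_k$ is within Euclidean distance $\varepsilon$ of $\mathcal P$.

Let $\Pi$ be the orthogonal projection onto $A_0^{1/2}\mathcal P$, and set $A=A_0^{1/2}(I-\Pi)A_0^{1/2}$. Then
$$0\preceq A\preceq A_0,\qquad A\mathcal P=0,\qquad A\operatorname{Cov}(w)A\preceq\varepsilon^2A,\qquad\operatorname{tr}A\ge\ell_j\Phi/4 .$$
Together with $A^2\preceq A$, these give part 2.

Let $\mathcal I_j$ consist of the shortened blocks of stage $j$ on which $\bar x$ meets $[-R_j-3,R_j+3]$, and let $A^{(j)}$ be block diagonal. Part 1 follows from $R_{j+1}-R_j\ge D/(2j^2)$.

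*Coverage.* The block matrices do not depend on the independent shifts $DG_b$. Hence $W_i$ is a sum of independent nonnegative contributions $W_{ib}$. By regularity,
$$EW_{ib}\ge c\ell_j\Phi/D,\qquad EW_{ib}^2\le C(L\Phi/D)^2\log^2N .$$
In particular $EW_i\ge cn\Phi j^{-10}$. The inequality $e^{-t}\le1-t+t^2/2$, $t\ge0$, gives
$$P(W_i\le EW_i/2)\le\exp\Big\{-\frac{(EW_i)^2}{8\sum_bEW_{ib}^2}\Big\}\le\exp\{-cN^{\delta/2}/\log^{20}N\}.$$
A union bound proves part 3. ∎

Fix a bounded kernel $K$ on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,\lceil\gamma\rceil-1$. Put $K_h=h^{-1}K(\cdot/h)$. For compactly supported $\psi\in L^2$ with integral zero, let
$$Q_i=\int_{-\infty}^i\psi,\qquad\|\psi\|_+^2=\|\psi\|^2+\sum_{i\in\mathbb Z}Q_i^2 .$$

**Proposition A.4.** On the event of Proposition A.3 there are estimators with the following properties, uniformly over $\mathcal H_\gamma$.

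1. If $\psi\in L^2$ is supported in $[-D,D]$, then $\bar E|\mathcal W(\psi)-\int\psi f|^2\le C\|\psi\|^2/n$.
2. If also $\int\psi=0$, then $\bar E|\mathcal U(\psi)-\int\psi f|^2\le C\varepsilon^2h\|\psi\|_+^2$.
3. There is a function estimate $\hat f_1$, conditionally independent of $(Z_k)_{k\le L}$, whose error $\Delta=f-\hat f_1$ satisfies
$$\bar E\{\Delta(x)-(\Delta*\varphi)(x)\}^2\le C\varepsilon^2,\qquad\bar E\{\Delta(x_k)-(\Delta*\varphi)(\bar x_k)\}^2\le C\varepsilon^2$$
for all $k\le L$ with $|\bar x_k|\le D/2$.

*Proof.* *Part 1.* For $|i|\le D+1$, the number $n_i$ of $k\in\mathcal I_1$ with $\bar x_k\in[i,i+1)$ is at least $W_i/\Phi\ge cn$. Give each such $\tilde y_k$ the weight
$$\psi(x_k)1_{[i,i+1)}(x_k)\big/\{n_i\varphi(x_k-\bar x_k)\},$$
and let $\mathcal W(\psi)$ be the weighted sum. It is conditionally unbiased. The weights are conditionally independent, and their second moments sum to at most $C\|\psi\|^2/n$. The bound follows from $|f|\le1$ and $\operatorname{Cov}(w)\preceq CI$.

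*One stage of the iteration.* Let $\hat f$ be a pilot constructed from stages $j+1,j+2,\dots$ and extended by its endpoint values outside $[-R_{j+1},R_{j+1}]$. Put $\Delta=f-\hat f$. Suppose that
$$\bar E\{\Delta(t)-\Delta(t')\}^2\le\mathcal E_{j+1}\qquad\text{for }|t|,|t'|\le R_{j+1},\ |t-t'|\le1 .$$
Define $\Delta_k(t)=\Delta(t)-(\Delta*\varphi)(\bar x_k)$ and
$$y_k^\circ=\tilde y_k-\hat f(x_k)+(\hat f*\varphi)(\bar x_k)=\bar f(\bar x_k)+w_k+\Delta_k(x_k).\tag{A.6}$$
Sum unit increments of $\Delta$, and use Proposition A.3(1) and the Gaussian tail of $\varphi$. For $k\in\mathcal I_j$, this gives
$$\bar E\Delta_k(x_k)^2+\sup_{|t-\bar x_k|\le2}\bar E\Delta_k(t)^2\le C(\mathcal E_{j+1}+\varepsilon^2).\tag{A.7}$$

Let $\psi$ have integral zero and support in $[-R_j-1,R_j+1]$. The functions
$$\psi_i=(\psi+Q_i)1_{[i,i+1)}-Q_{i+1}1_{[i+1,i+2)}$$
have integral zero, sum to $\psi$, and satisfy $\sum\|\psi_i\|^2\le3\|\psi\|_+^2$. For $k\in\mathcal I_j$ with $\bar x_k\in[i,i+1)$, set
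$$\chi_k=\frac{\psi_i(x_k)}{W_i\,\varphi(x_k-\bar x_k)},$$
with $\chi_k=0$ if $\psi_i=0$. With $A=A^{(j)}$, define the linear functional
$$\mathcal U_j(\psi)=\int\psi\hat f+\sum_{k,l\in\mathcal I_j}A_{kl}\chi_ky_l^\circ .$$

Given $\mathcal G$, $w$ and $\hat f$, the pairs $(\chi_k,\Delta_k(x_k))$ are independent and centred. The conditional mean of the double sum is $\sum_i\int\psi_i\Delta=\int\psi\Delta$. Hence $\mathcal U_j(\psi)$ is unbiased for $\int\psi f$.

Put $\Xi=\sum_kA_{kk}\bar E\chi_k^2$. By Proposition A.3(3), $\Xi\le Cj^{10}h\|\psi\|_+^2$. Substituting (A.6) splits the error into three parts.

- The terms with $\bar f(\bar x_l)+w_l$ have second moment at most $C\varepsilon^2\Xi$, by Proposition A.3(2).
- The terms with $\Delta_l$, $l\ne k$, have second moment at most $2\sum_{k,l}A_{kl}^2\,\bar E\chi_k^2\,\bar E\Delta_l(x_l)^2$.
- The centred terms with $\Delta_l$, $l=k$, have second moment at most $\sum_kA_{kk}^2\bar E\{\chi_k^2\Delta_k(x_k)^2\}$.

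We have $\sum_lA_{kl}^2\le A_{kk}$, and $\chi_k$ vanishes unless $|x_k-\bar x_k|\le2$. Thus (A.7) gives
$$\bar E\Big\{\mathcal U_j(\psi)-\int\psi f\Big\}^2\le Cj^{10}h(\varepsilon^2+\mathcal E_{j+1})\|\psi\|_+^2.\tag{A.8}$$

*The iteration.* Let $h_j=M_02^jh$ with $M_0\ge1$, and let $T$ be the last $j$ with $h_j\le1$. Start from $\hat f_{T+1}=0$, for which $\mathcal E_{T+1}=4$ is valid. For $j=T,\dots,1$, use the pilot $\hat f_{j+1}$ and set
$$\hat f_j(t)=\mathcal U_j\big(K_{h_j}(\cdot-t)-1_{[0,1)}\big),\qquad|t|\le R_j .$$
By linearity, an increment of $\hat f_j$ over a distance at most one is $\mathcal U_j$ applied to a function with $\|\cdot\|_+^2\le C/h_j$. The kernel bias is at most $Ch_j^\gamma$. We may therefore take
$$\mathcal E_j=C_2h_j^{2\gamma}+\frac{C_2j^{10}}{M_02^j}(\varepsilon^2+\mathcal E_{j+1}),$$
with $C_2\ge2$ independent of $M_0$.

Choose $M_0$ so that $C_2j^{10}/(M_02^j)\le4^{-\gamma-1}$ for all $j$. Downward induction gives $\mathcal E_j\le2C_2h_j^{2\gamma}$, so $\mathcal E_1,\mathcal E_2\le C\varepsilon^2$. Part 2 is (A.8) with $\mathcal U=\mathcal U_1$. Part 3 follows as in (A.7), with pilot $\hat f_1$. ∎

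The last proposition uses the fast passages of the regressor. Its weights are corrected successively on independent batches, an idea taken from the golfing scheme of Gross (2011).

**Proposition A.5.** Let Assumption 5.1 hold, with $d>1/2$ and $\lambda\le\varepsilon\log N$. Then $\varepsilon+(N\lambda\log N)^{-1/4}$ is attainable.

*Proof.* *Step 1: selecting fast passages.* Put $H=c_1\sigma\sqrt{\log N}$. Apply Lemmas A.3–A.4 to the same $\bar x$, now with block length $L_0=\lceil1/\lambda\rceil$ and $N'=L$. Write $D_0=D_{L_0}\asymp\sigma/\lambda$, so that $D_0=o(D)$. Discard the first $\lceil\log^2N\rceil$ blocks. With probability at least $1-\eta$, there remain $c\sqrt{L\lambda}$ blocks on which $|x^*_{t_b}|\le MD_0$ and the increments of $x^*$ are at most $H$ in modulus.

Condition on $x^*$. On these blocks, the pairs formed by the position $\bar x_{t_b}$ and the slope $D_0V_b/L_0$ are independent. For small $c_1$, each pair has density at least $N^{-\delta}$ times the uniform density on
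$$[-D_0,D_0]\times[2H,(2+2\pi)H].$$
Rejection sampling therefore retains each block with probability $N^{-\delta}$ and makes the retained pairs independent and exactly uniform.

With probability tending to one, we obtain $p_0=\lceil1/\delta\rceil$ disjoint batches of $J=\lceil N^{-2\delta}\sqrt{N\lambda}\rceil$ blocks. Condition on the retained set. Keep the first $\ell=\lfloor N^{-\delta}/\lambda\rfloor$ indices of each block. Successive values of $\bar x$ there increase by amounts between $H$ and $10H$.

*Step 2: weights with little noise.* Let $g(\omega_0)=0$ and $m=\min(\ell,\lfloor1/\varepsilon\rfloor)$. In each shortened block, take $\lfloor\ell/m\rfloor$ disjoint runs $k_0<k\le k_0+m$. Let $\Pi$ be the orthogonal projection onto the complex span of the vectors $e^{i\omega_0k}\sin\{\pi(k-k_0)/m\}$ supported on these runs.

Let $\mathbf c=(c_k)$ be any sum of vectors from these spans. Then $\|\nabla(e^{-i\omega_0k}c_k)\|\le C\|\mathbf c\|/m$. Since $g(\omega)\le C|1-e^{i(\omega-\omega_0)}|^2$, Lemma A.2 and $\lambda\le\varepsilon\log N$ give
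$$E\Big|\sum c_kw_k\Big|^2\le Cm^{-2}\|\mathbf c\|^2\le N^{3\delta}\varepsilon^2\|\mathbf c\|^2.\tag{A.9}$$
We also have
$$\nu:=\frac{J\operatorname{tr}\Pi}{2D_0}\ge cN^{-3\delta}\frac nm\ge\frac{cN^{-3\delta}}h\ge N^{4\delta}.$$

*Step 3: the transfer function.* On a shortened block, let $z_\xi=(e^{i\xi\bar x_k})_k$. For batch $j=0,\dots,p_0-1$, let $T_j(\xi)$ be the average over its blocks of $E(z_\xi^*\Pi z_\xi)/\operatorname{tr}\Pi$.

As a function of $\xi$ times the slope, $z_\xi^*\Pi z_\xi$ is a nonnegative trigonometric polynomial with mean $\operatorname{tr}\Pi$. That argument is uniform on an interval of length $2\pi H|\xi|$. Hence
$$\tfrac12\le T_j(\xi)\le2\quad(H|\xi|\ge1),\qquad0\le T_j(\xi)\le\frac1{H|\xi|}\quad(H|\xi|<1).$$

Let $s=\lceil\log^2N\rceil$, $\Omega_j=(\log N)^{p_0+1-j}$ and $\operatorname{sinc}t=(\sin t)/t$. Define
$$q_j(\xi)=\tfrac12\{1-\operatorname{sinc}^2(H\xi)\}\operatorname{sinc}^{2s}(\xi/\Omega_j),\qquad P_j=q_j\sum_{i=0}^{s-1}(1-q_jT_j)^i .$$
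These functions have the following properties.

- $0\le q_jT_j\le1$, $0\le P_j\le sq_j$ and $1-P_jT_j=(1-q_jT_j)^s$.
- On $1/H\le|\xi|\le\Omega_{j+1}$ we have $q_jT_j\ge c$, so $1-P_jT_j$ is negligible there.
- The integral of $q_j$ over $|\xi|\ge\Omega_j$ is negligible.
- $P_j$ is the Fourier transform of a continuous function supported in $[-13sH\ell,13sH\ell]$.

*Step 4: successive corrections.* Write $\widehat\mu(\xi)=\int e^{-i\xi t}\mu(dt)$, and let $\mu_0$ be the unit mass at $x$. Given $\mu_j$, let $F_j$ be the function with Fourier transform $P_j\widehat\mu_j$. On each block of batch $j$, take the weights
$$(c_k)_k=\nu^{-1}\Pi\big(F_j(\bar x_k)\big)_k .$$
Let $\mathbf c^{(j)}$ collect these weights. Obtain $\mu_{j+1}$ from $\mu_j$ by subtracting mass $c_k$ at each $\bar x_k$.

All supports stay within $Cp_0sH\ell=o(D_0)$ of $x$. Integrals over the uniform block positions may therefore be extended to the whole line. Given the earlier batches, Fubini's theorem and Plancherel's identity yield
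$$E\,\widehat\mu_{j+1}=(1-P_jT_j)\widehat\mu_j,\qquad E\|\mathbf c^{(j)}\|^2=\frac1{2\pi\nu}\int P_j^2T_j|\widehat\mu_j|^2\le\frac s\nu\int q_j|\widehat\mu_j|^2 .$$
By independence of the blocks and (F5), the conditional variance of $\widehat\mu_{j+1}$ has integral over $[-\Omega,\Omega]$ at most $(2\Omega+2\pi/H)E\|\mathbf c^{(j)}\|^2$.

Now take expectations over all batches. Let $Y_j$ and $Y_j^0$ be the integrals of $E|\widehat\mu_j|^2$ over $|\xi|\le\Omega_j$ and $|\xi|\le1/H$. As long as $\sum_{i<j}E\|\mathbf c^{(i)}\|^2\le1$, we have $E|\widehat\mu_j|^2\le4N$ everywhere. Step 3 then gives
$$E\|\mathbf c^{(j)}\|^2\le\frac s\nu\Big(Y_j+\frac1N\Big),\qquad Y^0_{j+1}\le Y_j^0+\frac CH\,E\|\mathbf c^{(j)}\|^2,$$
$$Y_{j+1}\le Y_j^0+N^{-3\delta}\Big(Y_j+\frac1N\Big).$$
Initially $Y_0=2\Omega_0$ and $Y_0^0=2/H$. Induction over the fixed number of batches gives $Y_{p_0}\le C/H$ and $\sum_jE\|\mathbf c^{(j)}\|^2\le N^{-3\delta}$.

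Put $\mathbf c=\sum_j\mathbf c^{(j)}$ and $\mu=\mu_{p_0}$. The tail of $\widehat\varphi$ beyond $\Omega_{p_0}=\log N$ is negligible, so
$$E\|\mathbf c\|^2\le N^{-3\delta},\qquad E\|\varphi*\mu\|^2\le C/H.\tag{A.10}$$

*Step 5: the estimator.* By construction,
$$f(x)=\{f(x)-\bar f(x)\}+\sum_kc_k\bar f(\bar x_k)+\int(\varphi*\mu)f .$$
Form $y_k^\circ$ as in (A.6) with pilot $\hat f_1$. Estimate $f(x)$ by the real part of
$$\{\hat f_1(x)-(\hat f_1*\varphi)(x)\}+\sum_kc_ky_k^\circ+\mathcal W\big((\varphi*\mu)1_{[-D,D]}\big).$$

The weights are $\mathcal G$-measurable and involve only indices $k\le L$ with $|\bar x_k|=o(D)$. By Markov's inequality, the bounds (A.10) hold without expectations, up to a constant, on an event of probability at least $1-\eta$. On that event, the part of $\varphi*\mu$ outside $[-D,D]$ has negligible $L^1$ norm.

Intersect this event with those of Step 1 and Proposition A.3. By Proposition A.4(1), Proposition A.4(3) and (A.9), the conditional mean squared error is at most
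$$C\Big\{\varepsilon^2+N^{3\delta}\varepsilon^2\|\mathbf c\|^2+\frac{\|\varphi*\mu\|^2}n\Big\}\le C\Big(\varepsilon^2+\frac1{nH}\Big).$$
Since $nH=c_1(N\lambda\log N)^{1/2}$ and $\eta$ is arbitrary, Chebyshev's inequality completes the proof. ∎
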